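\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,braket,fullpage}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Quantum speedups for sampling from tall data\\ via coherent Hamiltonian Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a quantum algorithm for sampling from the posterior of a generalized linear model with $n$ data rows and $d\le n$ parameters. We assume that the losses have bounded slope and curvature, that the negative log-posterior is convex, and that on a suitable sublevel set its Hessian is within a factor $\kappa$ of the Gram matrix of the data plus the prior precision. The algorithm returns $s$ independent samples to error $\eps$, even as coherent quantum samples, using $\tO(\kappa\sqrt{nds})$ row queries. It needs no warm start, its cost is polylogarithmic in $1/\eps$, and the condition number of the data plays no role. Constant $\kappa$ covers logistic regression with Gaussian features, bounded signal and $n\gg d$. For constant $\kappa$ and $ds\le n$ our bound is optimal in the worst case up to logarithms, while a single classical sample requires $\Omega(n)$ queries.

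The obstacle is the gradient. Apers and Gribling approximate the Hessian of a tall problem with $\tO(\sqrt{nd})$ row queries, but spend $\tO(\sqrt n\,d)$ on a gradient. We show that the latter bound is optimal whenever it is sublinear, and then avoid it by never writing a gradient down. On a smooth wave function, one unit of time of the \emph{exact} Hamiltonian dynamics can be simulated with $O(\sqrt{nd})$ queries. We prove that Hamiltonian Monte Carlo, run coherently, keeps the wave function smooth and drives it to the pure quantum sample.
\end{abstract}

\section{Introduction}

We study the task of sampling from a density $\mu\propto e^{-F}$ on $\R^d$, where
\begin{equation}\label{eq:F}
F(x)=c^Tx+\tfrac12x^T\Lambda x+\sum_{i=1}^n\phi_i(a_i^Tx),
\qquad |\phi_i'|\le1,\quad|\phi_i''|\le1 .
\end{equation}
The vector $c$ and the matrix $\Lambda\succeq0$ are known. The $a_i^T$ are the rows of a matrix $A\in\R^{n\times d}$ with $n\ge d$, and $\phi_i=\phi(\cdot,b_i)$ is a known $C^2$ loss evaluated at a label $b_i$. A \emph{row query} returns $(a_i,b_i)$. We write $H=A^TA+\Lambda$ and assume $H\succ0$. Such densities are the posteriors of generalized linear models, and the standard example is logistic regression, with $\phi(t,b)=\log(1+e^{-bt})$. Much work has gone into sampling them without reading all the data~\cite{BDH}, and classical subsampling methods face strong limitations~\cite{Bet,JPS}.

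In their work on tall linear programs, Apers and Gribling~\cite{AG} gave sublinear quantum algorithms for the Hessian and the gradient of a sum over rows. A constant-factor approximation of the Hessian costs $\tO(\sqrt{nd})$ row queries, which is optimal. A gradient with error $\zeta$ in the norm $\|\cdot\|_{H^{-1}}$ costs $\tO(\sqrt n\,d/\zeta)$. Their first open question is whether the gradient can be made cheaper, or whether the outer method can be changed to need less of it.

We show that the gradient cannot be made cheaper. Nevertheless, when $F$ is well conditioned relative to $H$, a high-precision sample from $\mu$ costs only as much as one Hessian approximation, up to logarithms. The algorithm rests on two new results:
\begin{enumerate}
\item[(i)] a way to apply a long sequence of small, exact gradient steps to a smooth wave function, at a cost proportional to their total duration, and
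\item[(ii)] a proof that coherent Hamiltonian Monte Carlo stays smooth and converges to the pure state $\ket\mu=\sqrt\mu\in L^2(\R^d)$, without annealing.
\end{enumerate}

\subsection{Hamiltonian Monte Carlo for tall data}

Hamiltonian Monte Carlo (HMC) for a density proportional to $e^{-U}$ repeats the following step. Draw a standard Gaussian momentum $p$, follow
\begin{equation}\label{eq:ham}
\dot x=p,\qquad\dot p=-\nabla U(x)
\end{equation}
for a fixed time, and discard $p$. If $\kappa^{-1}I\preceq\nabla^2U\preceq I$, then $\tO(\kappa)$ steps of duration $1/2$ suffice for mixing~\cite{CV}.

The cost lies in following \eqref{eq:ham} accurately. A systematic gradient error $\zeta\le1$ moves a standard Gaussian target by $\Theta(\zeta)$ in total variation distance. Moreover, for noisy data a typical row contributes a constant to $F$. This is unlike a linear program, where $d$ rows determine the solution and the task is to find them.

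\subsection{Quantum algorithms}

We first use the spectral approximation of~\cite{AG} and a rough gradient descent to change coordinates (Section~\ref{sec:pre}). This gives a well-conditioned potential $U=U_0+\sum_iu_i$, where $U_0$ is known, $u_i$ depends on row $i$, and $\sum_i\nabla u_i\nabla u_i^T\preceq O(1)I$.

\subsubsection{Exact gradient steps on smooth states}

Consider a wave function $\psi(x,p)$ and let $k$ be the Fourier variable of $p$. The step $p\mapsto p-h\nabla U(x)$ is multiplication by $e^{\ii h\langle\nabla U(x),k\rangle}$. The unknown part of this phase is a sum over the rows, whose terms have $\ell_2$-norm $O(h|k|)$. To read off the gradient to constant error one needs $|k|\approx d$. On a wave function of unit width, however, $|k|\approx\sqrt d$, and the step is still exact.

Many small steps are needed, and we cannot afford a search for important rows in each of them. The following theorem shares the cost among the steps.

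\medskip\noindent\textbf{Theorem~\ref{thm:phases} (informal).} \emph{Consider $N$ phase gates $e^{\ii\sum_iw_i}$ interleaved with known unitaries. If $\sum_iw_i^2$ has mean at most $B^2$ in each intermediate state, then the sequence can be simulated to small constant error with $O(1+NB\sqrt n)$ row queries.}\medskip

With $N=1/h$ and $B=O(h\sqrt d)$, one unit of time costs $O(\sqrt{nd})$ queries, however small $h$ is.

\subsubsection{Coherent Hamiltonian Monte Carlo}

We run HMC on a Gaussian wave function and keep the used momenta. By conservation of energy, the resulting state is the stationary state times a function of the initial position. The initial position is recovered by running the chain backwards, and the backward chain is a contraction. This has two consequences. The wave function stays smooth, as Theorem~\ref{thm:phases} requires. It also comes to depend on the current position only through the factor $\sqrt{e^{-U}}$, so the position register disentangles from the momenta (Section~\ref{sec:hmc}).

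\subsubsection{From constant error to high precision}

At this point we have constant fidelity with the target. Because the target is a pure state, we can remove the remaining error by projecting onto it. We build the projection from a Metropolis chain, using $\tO(\sqrt{\kappa nd})$ further queries (Section~\ref{sec:filter}).

\subsection{Main result and discussion}

We are given a point $x_0$ and a bound $\Gamma\ge2$ on $F(x_0)-\inf F$. The notation $\tO$ hides factors polylogarithmic in $n,d,s,\kappa,\Gamma$ and the inverse error.

\begin{theorem}[Quantum sampling from tall data]\label{thm:main}
There is a universal constant $C$ such that the following holds. Let $F$ as in \eqref{eq:F} be convex, and let $s\ge1$ and $0<\eps<1/2$. Suppose we are given $\kappa\ge1$ such that
\begin{equation}\label{eq:hyp}
\nabla^2F(x)\succeq H/\kappa\qquad\text{whenever}\qquad F(x)\le F(x_0)+C\kappa^2\big(d+\log(s/\eps)\big).
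\end{equation}
Then a quantum algorithm prepares $\ket\mu^{\otimes s}$ to trace distance $\eps$ with $\tO(\kappa\sqrt{nds})$ row queries. In particular, it draws $s$ independent samples from $\mu$ to total variation distance $\eps$. For $s=1$ it takes time $\tO(\kappa d\sqrt{nd}+\poly(d,\kappa))$.
\end{theorem}

The leading term of the running time is the time needed to read the queried rows.

\paragraph{The parameter $\kappa$.}
We always have $\nabla^2F\preceq H$, and \eqref{eq:hyp} is invariant under invertible linear changes of variables. So $\kappa$ measures how flat the losses become, and not how ill conditioned $A$ is. For logistic regression with bounded signal and enough rows, we show that $\kappa=O(1)$ for Gaussian features of \emph{any} covariance (Corollary~\ref{cor:logistic}). If one classical sample is enough, then convexity and \eqref{eq:hyp} can be replaced by a log-Sobolev inequality (Corollary~\ref{cor:lsi}).

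\paragraph{Lower bounds.}
For logistic regression with $\kappa=2$ and $n\ge10^4d$, we prove that $s$ samples require $\Omega(\min\{n,\sqrt{nds}\})$ quantum row queries, and that one sample requires $\Omega(n)$ classical row queries. Table~\ref{tab} summarizes the tight bounds.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l|l}
Task & Quantum row queries & Upper bound & Lower bound\\\hline
Hessian, constant factor & $\sqrt{nd}$ & \cite{AG} & \cite{AG}\\
Gradient, constant error & $\min\{n,\sqrt n\,d\}$ & \cite{AG} & Theorem~\ref{thm:lbgrad}\\
$s$ samples, $\kappa=2$ & $\min\{n,\sqrt{nds}\}$ & Theorem~\ref{thm:main} & Theorem~\ref{thm:lb}
\end{tabular}
\caption{Worst-case complexities for $n\ge10^4d$, up to polylogarithmic factors.}\label{tab}
\end{table}

\paragraph{Benchmark.}
One could feed the gradient estimates of~\cite{AG} to a classical sampler. An analysis that uses only their accuracy needs $\zeta=O(\eps)$, and so pays $\tO(\sqrt n\,d/\eps)$ queries in every step. For constant $\kappa$, our whole algorithm is cheaper than one such step by a factor $\sqrt d/\eps$, up to logarithms.

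\paragraph{Open questions.}
Our results have two main limitations.
\begin{enumerate}
\item \textbf{Hard constraints:} The model \eqref{eq:F} excludes barrier functions and the uniform distribution on a polytope. In particular, we do not obtain a new algorithm for linear programming. Does the method extend to a position-dependent metric?
\item \textbf{Dependence on $\kappa$:} We prove optimality only for constant $\kappa$. The final projection scales as $\sqrt\kappa$. Can the whole algorithm do so?
\end{enumerate}

\subsection{Related work}

\paragraph{Quantum sampling.}
Childs, Li, Liu, Wang and Zhang~\cite{CLLWZ} sample log-concave densities using quantum walks and annealing, given oracles for the whole potential. Closest to our setting is the work of Ozgul, Li, Mahdavi and Wang~\cite{OLMW}, who insert multivariate mean estimation~\cite{CHJ} into variance-reduced Langevin and Hamiltonian Monte Carlo for finite sums. They assume uniformly smooth summands rather than bounded slopes. Their methods start from a full gradient, and their costs are polynomial in $1/\eps$. For instance, their bound for HMC with SVRG contains the term $\sqrt n\,d^{7/8}/\eps^{3/4}$, for Wasserstein error $\eps$. Liu, Wang and Ji~\cite{LWJ} treat sums in which each coordinate occurs in few terms. Classical high-accuracy sampling from stochastic gradients is studied in~\cite{CCDR}.

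\paragraph{Transducers.}
Theorem~\ref{thm:phases} uses the catalyst technique of Belovs, Jeffery and Yolcu~\cite{BJY}, and our scheduling is in the spirit of their composition results. Chen, Gao, Wang and Zhou~\cite{CGWZ} implement a product of Cayley transforms by a one-query transducer. Cayley transforms of individual terms appear in mean estimation~\cite{KO} and in sparse Hamiltonian simulation~\cite{LW,BRSL}; see also~\cite{ADSZZ}. Our construction belongs to this family. The feature we need is a cost governed by a second moment in the current state, since the operator norms are far too large.

\paragraph{Other ingredients.}
Representing a classical flow by a unitary is the Koopman--von Neumann method, proposed for quantum simulation in~\cite{Jos}. Our projection combines the penalty method of Ceperley and Dewing~\cite{CD} with singular value thresholding of a factorized generator, which Leng, Ding, Chen and Lin~\cite{LDCL} applied to Langevin dynamics.

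\section{Preliminaries}

\paragraph{Notation.}
We write $|v|$ for the Euclidean norm of a real vector, $\|v\|_Q=\sqrt{v^TQv}$, and $\|\psi\|$ for the norm of a wave function. The standard Gaussian density is $\gamma$.

\paragraph{Grids.}
A grid of spacing $\delta$ and half-width $R$ divides $[-R,R]^D$ into cubes of side $\delta$ centered at points of $\delta\mathbb Z^D$, so $2R/\delta$ is odd. We identify a basis state with the normalized indicator of its cube, possibly after a known affine change of variables. States of a grid register are then states in $L^2(\R^D)$, and this is where we measure trace distance. To obtain a classical sample, measure the cube and output a uniform point in it. If $\Pi$ is the orthogonal projection onto the grid states, then the Poincar\'e inequality on a cube and Markov's inequality give
\begin{equation}\label{eq:proj}
\|\psi-\Pi\psi\|\le\delta\|\nabla\psi\|+\big\||z|\psi\big\|/R ,
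\end{equation}
where $z$ is the argument of $\psi$.

\paragraph{Computational model.}
We use the model of~\cite{AG}. Row queries can be made in superposition. Time counts gates and arithmetic operations, with unit cost for arithmetic on the data and for evaluating $\phi$ and $\phi'$. Input-independent rotation angles are taken as precomputed. QRAM is used only within the next theorem.

\paragraph{Known results.}
We use the following statements.

\begin{theorem}[{\cite[Theorem 3.1]{AG}}]\label{thm:AG}
With $\tO(\sqrt{nd})$ row queries and time $\tO(d\sqrt{nd}+d^3)$ one can compute a matrix $\wt H$ such that $H\preceq\wt H\preceq2H$, except with probability $\eta$.
\end{theorem}

To obtain this form, approximate $A^TA$ to small constant error $O(\log(1/\eta))$ times, keep an output that is spectrally close to a majority of them, rescale it, and add $\Lambda$.

\begin{lemma}\label{lem:classical}
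Let $\kappa^{-1}I\preceq\nabla^2U\preceq I$ on $\R^D$ and $\nu\propto e^{-U}$.
\begin{enumerate}
\item[(a)] \textup{(Poincar\'e inequality.)} $\Var_\nu f\le\kappa\,\E_\nu|\nabla f|^2$.
\item[(b)] \textup{(\cite[Lemma 6]{CV}.)} Two solutions of \eqref{eq:ham} with the same initial momentum satisfy $|x(\frac12)-y(\frac12)|^2\le(1-\frac1{16\kappa})|x(0)-y(0)|^2$.
\item[(c)] \textup{(\cite[Theorem 1]{ALPW}.)} For independent $x\sim\nu$ and $g\sim N(0,I/D)$,
\[
\E\big[\min\{1,e^{U(x)-U(x+g)}\}\,|f(x)-f(x+g)|^2\big]\ge\Omega(1/(\kappa D))\Var_\nu f .
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[\cite{GSLW}]\label{lem:qsvt}
Each of the following can be implemented to error $\eta$.
\begin{enumerate}
\item[(a)] If a circuit controlled by $\omega$ raises a flag with probability $q(\omega)\le q_0$, then $\tO(q_0^{-1/2})$ uses give a block-encoding of the diagonal matrix with entries $q(\omega)/(4q_0)$.
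\item[(b)] From a block-encoding of a Hermitian $X$, one obtains $e^{\ii tX}$ with $\tO(1+|t|)$ uses.
\item[(c)] If a block-encoded matrix has no singular value in $(\sigma/4,\sigma/2)$, then with $\tO(1/\sigma)$ uses one can measure the projector onto its right singular vectors of value at most $\sigma/4$.
\end{enumerate}
\end{lemma}

\section{Quantum algorithms for phases summed over rows}

A \emph{row sum} is a function $\theta(\omega)=\sum_{i=1}^nw_i(\omega)$ on a finite set $\mathcal X$, where the real number $w_i(\omega)$ is determined by $\omega$ and row $i$. To account for time, we distinguish a \emph{set-up}, which is a computation on $\omega$ alone, from an \emph{evaluation} of one $w_i(\omega)$ after the set-up. An evaluation makes one row query. In our applications with $s=1$, a set-up takes time $\poly(d)$ and an evaluation takes time $\tO(d)$.

\subsection{One phase to high precision}

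The first lemma is a standard binning argument.

\begin{lemma}[One phase]\label{lem:phase}
Let $B\ge1$. There is a circuit, controlled by $\omega$, that maps $\ket\omega\ket0$ to within $\eta$ of $e^{\ii\theta(\omega)}\ket\omega\ket0$ whenever $\sum_iw_i(\omega)^2\le B^2$. It uses $O(1)$ set-ups and $\tO(B\sqrt n)$ evaluations and other gates.
\end{lemma}

\begin{proof}
By splitting the phase into $\lceil B\rceil$ equal parts we may assume $B=1$. Ignore the terms with $|w_i|\le\eta/(2n)$. Divide the others into $O(\log(n/\eta))$ classes according to their sign and to the integer $j\ge0$ with $2^{-j-1}<|w_i|\le2^{-j}$. Such a class has at most $n_j=\min\{n,4^{j+1}\}$ members.

Choose $i$ in uniform superposition, and raise a flag with probability $2^j|w_i|$ if $i$ is in the class. The total probability $q$ is at most $n_j/n$. Lemma~\ref{lem:qsvt}(a) block-encodes $qn/(4n_j)$ with $\tO(\sqrt{n/n_j})$ evaluations. The sum over the class equals this number times $\pm t$, where $t=4n_j2^{-j}\le8\sqrt{n_j}$. By Lemma~\ref{lem:qsvt}(b), the phase of the class costs $\tO(\sqrt n)$ evaluations.
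\end{proof}

\subsection{Many weak phases}

Lemma~\ref{lem:phase} gains nothing when $B\ll1$, and it needs a pointwise bound on the terms. At constant error we can remove both restrictions.

\begin{theorem}[Many weak phases]\label{thm:phases}
Let $\theta$ be a row sum with $|\theta|\le\Theta$, and let $V_1,\dots,V_N$ be known unitaries on $\C^{\mathcal X}$. Suppose there are vectors $\psi_0,\dots,\psi_N$ of norm at most $1$ such that
\[
\sum_{t=1}^N\|V_te^{\ii\theta}\psi_{t-1}-\psi_t\|\le\eta
\qquad\text{and}\qquad
\sum_{i=1}^n\|w_i\psi_{t-1}\|^2\le B^2\quad\text{for all }t .
\]
Given $B>0$ and $\Theta\ge1$, we can map $\psi_0\otimes\ket0$ to within $\eta+1/10$ of $\psi_N\otimes\ket0$ using $O(1+NB\sqrt n)$ evaluations, each with $\tO(1)$ other gates. In addition, the circuit uses $\poly(N,\Theta)$ set-ups, controlled $V_t$'s and operations of cost $\tO(1)$.
\end{theorem}

\begin{proof}
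Split each $e^{\ii\theta}$ into $N'$ equal factors, and insert the intermediate vectors $e^{\ii j\theta/N'}\psi_{t-1}$. This multiplies $N$ by $N'$ and divides $B$ and $\Theta$ by $N'$. Since
\[
\Big|\frac{1+\ii\theta/2}{1-\ii\theta/2}-e^{\ii\theta}\Big|\le\frac{|\theta|^3}{12},
\]
a choice $N'=\poly(N,\Theta)$ lets us replace every $e^{\ii\theta}$ by this fraction while increasing $\eta$ by at most $1/100$. We keep the names $N,B,\theta,w_i$ after the splitting.

\emph{One step with a catalyst.} Fix $\omega$ and put $\lambda=B/(2\sqrt n)$. In $\C\oplus\C^n$ consider the real vectors
\[
z=\big(1,\sqrt\lambda,\dots,\sqrt\lambda\big),\qquad
y=\Big(-\frac\theta2,\frac{w_1}{2\sqrt\lambda},\dots,\frac{w_n}{2\sqrt\lambda}\Big).
\]
They are orthogonal. Let $Q$ fix the first coordinate and multiply the $i$-th coordinate of $\C^n$ by the phase $(2\lambda+\ii w_i)/(2\lambda-\ii w_i)$. Let $J=2zz^T/|z|^2-I$, and put $v_i=\sqrt\lambda-\ii w_i/(2\sqrt\lambda)$. Then
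\[
(1-\ii\theta/2)\oplus v\ \stackrel{Q}{\longmapsto}\ z+\ii y\ \stackrel{J}{\longmapsto}\ z-\ii y=(1+\ii\theta/2)\oplus v .
\]
Multiply by $\psi_{t-1}(\omega)/(1-\ii\theta/2)$ and take the direct sum over $\omega$. We obtain a vector $v^{(t)}\in\C^{\mathcal X}\otimes\C^n$ with
\begin{equation}\label{eq:cat}
JQ\big(\psi_{t-1}\oplus v^{(t)}\big)=\frac{1+\ii\theta/2}{1-\ii\theta/2}\,\psi_{t-1}\oplus v^{(t)},
\qquad\|v^{(t)}\|^2\le n\lambda+\frac{B^2}{4\lambda}=B\sqrt n .
\end{equation}

\emph{Removing the catalysts.} Let $K\ge500NB\sqrt n$ be an integer. We work in $\C^{\mathcal X}\otimes\C^{K+Nn}$, viewed as the direct sum of $K$ copies of $\C^{\mathcal X}$ and one private space $\C^{\mathcal X}\otimes\C^n$ for each $t$. Let $S_{t,j}$ apply $JQ$ to the sum of copy $j$ and private space $t$, and then apply $V_t$ to copy $j$. The circuit spreads its input uniformly over the copies, applies $S_{t,1},\dots,S_{t,K}$ for $t=1,\dots,N$ in turn, and undoes the spreading.

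Suppose that each private space $t$ initially contained $v^{(t)}/\sqrt K$. By \eqref{eq:cat}, this vector would serve the $K$ copies of $\psi_{t-1}/\sqrt K$ one after another and be restored. By the triangle inequality over $t$, the output would be within $\eta+1/100$ of $\psi_N$ together with the same catalysts. The catalysts have total norm at most $(NB\sqrt n/K)^{1/2}$. Omitting them at the start and at the end adds an error of at most $2/\sqrt{500}<9/100$.

\emph{Scheduling.} Operations $S_{t,j}$ and $S_{t',j'}$ with $t\ne t'$ and $j\ne j'$ act on orthogonal subspaces. We may therefore reorder the circuit, as long as each copy meets the steps in order and each step meets the copies in order. Also, $Q$ acts only on the private spaces, and two evaluations suffice to apply it to any range of them at once.

If $K\le N$, process the copies one at a time. For each copy, first apply $Q$ to all private spaces, and then apply the $N$ reflections and the $V_t$ in order. This takes $O(K)$ evaluations and $O(N^2)$ other operations.

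If $K>N$, round $K$ up to a multiple of $N$ and divide the copies into $N$ equal batches. In period $e=2,\dots,2N$, apply step $t$ to batch $e-t$, simultaneously for all $t$ for which this batch exists. A period consists of $K/N$ rounds followed by the controlled $V_t$'s. A round applies the $Q$'s at once and then the $J$'s at once. The latter takes $\tO(1)$ gates, because the reflections are identical up to a relabeling. The rounds do not change $\omega$, so one set-up per period suffices. In total there are $O(K)$ rounds and $O(N)$ periods.
\end{proof}

\section{Preconditioning}\label{sec:pre}

The next two sections use only the following properties of the potential.

\begin{definition}[Normal form]
A sum $U=U_0+\sum_{i=1}^nu_i$ of $C^2$ functions on $\R^d$, with $U_0$ known and $u_i$ determined by row $i$, is in \emph{$\kappa$-normal form} if everywhere
\begin{enumerate}
\item[(N1)] $\kappa^{-1}I\preceq\nabla^2U\preceq I$;
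\item[(N2)] $|\nabla U(0)|\le5\sqrt d$ and $|\nabla U_0(x)|\le|x|$;
\item[(N3)] $\sum_i\nabla u_i\nabla u_i^T\preceq O(1)I$ and $\sum_i|\Tr\nabla^2u_i|\le d$.
\end{enumerate}
\end{definition}

\begin{lemma}[Reduction to normal form]\label{lem:normal}
Assume the hypotheses of Theorem~\ref{thm:main}. With $\tO(\kappa\sqrt{nd})$ row queries and time $\tO(\kappa d\sqrt{nd}+\poly(d,\kappa))$, and except with probability $\eps/10$, we can find affine coordinates and a potential $U$ in $4\kappa$-normal form such that $\nu\propto e^{-U}$ has $\ket\nu^{\otimes s}$ within trace distance $\eps/10$ of $\ket\mu^{\otimes s}$.
\end{lemma}

\begin{proof}
Compute $\wt H$ by Theorem~\ref{thm:AG} and put $M=(2\wt H)^{-1/2}$, so that $I/4\preceq MHM\preceq I/2$. For a center $\hat x$ let $\bar F(y)=F(\hat x+My)$. Its Hessian is at most $I/2$ everywhere, and at least $I/(4\kappa)$ on the convex sublevel set in \eqref{eq:hyp}. Moreover, for all $x$ and $k$,
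\begin{equation}\label{eq:rows}
\sum_i\big(\phi_i'(a_i^Tx)\,a_i^TMk\big)^2\le|k|^2/2 .
\end{equation}

\emph{Finding the center.} The unknown part of $\nabla\bar F(0)$ is $v=\sum_i\phi_i'(a_i^T\hat x)Ma_i$, and $|v|\le\sqrt n$ by \eqref{eq:rows} and Cauchy--Schwarz. As in Jordan's algorithm~\cite{Jor}, prepare a uniform superposition over a fine grid of $k\in[0,O(1)]^d$, apply $e^{\ii\langle v,k\rangle}$, and perform phase estimation in each coordinate. Coordinatewise medians of $\tO(1)$ runs give every $v_j$ to within $1$. By Lemma~\ref{lem:phase} with $B=O(\sqrt d)$, we thus obtain $\tilde g$ with $|\tilde g-\nabla\bar F(0)|\le\sqrt d$ from $\tO(\sqrt{nd})$ evaluations. This is the query bound of~\cite{AG} at $\zeta=\sqrt d$.

Start from $\hat x=x_0$. While $|\tilde g|>4\sqrt d$, replace $\hat x$ by $\hat x-M\tilde g$. Such a step decreases $F$ by at least
\[
\langle\nabla\bar F(0),\tilde g\rangle-|\tilde g|^2/4\ge|\tilde g|^2/2\ge\max\{8d,\ |\nabla\bar F(0)|^2/4\}.
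\]
Strong convexity on the sublevel set gives $|\nabla\bar F(0)|^2\ge(F(\hat x)-\min F)/(2\kappa)$. So after $O(\kappa\log\Gamma)$ steps we stop, with $F(\hat x)\le F(x_0)$ and $|\nabla\bar F(0)|\le5\sqrt d$.

\emph{Confinement.} Put $\rho=200\kappa\sqrt{d+\log(s/\eps)}$. On the ball $|y|\le4\rho$ we have $\bar F\le F(x_0)+24\rho^2$. Hence this ball lies in the sublevel set if $C=24\cdot200^2$. Let $\chi$ vanish on $[0,\rho]$, with $\chi''$ rising linearly from $0$ to $1/2$ on $[\rho,2\rho]$ and equal to $1/2$ afterwards. The Hessian of $\chi(|y|)$ has eigenvalues $\chi''(|y|)$ and $\chi'(|y|)/|y|$. They lie in $[0,1/2]$, and are at least $1/4$ when $|y|\ge4\rho$. Thus $U=\bar F+\chi(|y|)$ satisfies (N1) with $4\kappa$.

Along any ray from the origin, convexity shows that $\bar F$ has derivative at least $\rho/(8\kappa)-5\sqrt d$ at all radii $r\ge\rho/2$. There the radial density $r^{d-1}e^{-\bar F}$ has logarithmic derivative at most
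\[
2d/\rho+5\sqrt d-\rho/(8\kappa)\le-\rho/(16\kappa).
\]
Comparing radii $r$ and $r-\rho/2$ gives $\mu(|y|>\rho)\le e^{-\rho^2/(32\kappa)}$. Since $U\ge\bar F$, with equality for $|y|\le\rho$, we have $\braket{\mu|\nu}\ge\mu(|y|\le\rho)$. This gives the bound on the trace distance.

\emph{The summands.} Let $q$ be the known quadratic part of $\bar F$ and put $g_0=\nabla q(0)$. Then $|g_0|\le\sqrt n+5\sqrt d\le6\sqrt n$. Define
\[
u_i(y)=\phi_i\big(a_i^T(\hat x+My)\big)+g_0^Ty/n,\qquad U_0(y)=q(y)-g_0^Ty+\chi(|y|).
\]
Then (N2) holds. The first part of (N3) follows from \eqref{eq:rows} and the bound on $g_0$, and the second from $\sum_i|Ma_i|^2\le d/2$.
\end{proof}

For these $u_i$, a set-up applies $M$ and $g_0^T$ to the vectors held in the registers. After that, a value or a directional derivative of $u_i$ takes $O(1)$ inner products with $a_i$.

\section{Coherent Hamiltonian Monte Carlo}\label{sec:hmc}

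In this section $U$ is in $\kappa$-normal form and $\nu\propto e^{-U}$.

\begin{theorem}[Constant fidelity]\label{thm:hmc}
With $O(\kappa\sqrt{nds}\log(2\kappa ds))$ row queries we can prepare a mixed grid state $\varrho$ with $\bra\nu^{\otimes s}\varrho\ket\nu^{\otimes s}\ge3/4$. The half-width and the inverse spacing of the grid are $\poly(d,s,\kappa)$. For $s=1$ and the potential of Lemma~\ref{lem:normal}, the time is $\tO(\kappa d\sqrt{nd}+\poly(d,\kappa))$.
\end{theorem}

\subsection{The exact dynamics}

We use $m$ momentum registers and write $z=(x,p_1,\dots,p_m)$. During the time interval $[(j-1)/2,j/2]$, the \emph{active pair} $(x,p_j)$ follows \eqref{eq:ham} and the other registers stay fixed. This defines bi-Lipschitz $C^1$ maps $\Phi_t$ for $0\le t\le m/2$. They preserve Lebesgue measure and the density $\bar\nu=\nu\otimes\gamma^{\otimes m}$. Put
\[
\psi_0=\sqrt{\gamma^{\otimes(m+1)}},\qquad\psi_t=\psi_0\circ\Phi_t^{-1}.
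\]

\begin{lemma}[Convergence and smoothness]\label{lem:exact}\leavevmode
\begin{enumerate}
\item[(a)] The squared distance from $\psi_{m/2}$ to the subspace $\ket\nu\otimes L^2(\R^{md})$ is $O(\kappa d\,e^{-m/(16\kappa)})$.
\item[(b)] Let $\nabla$ denote the gradient in the active pair, and let $Y=(\nabla U(x),p_j)$. At all times,
\[
\|\nabla\psi_t\|=O(\sqrt d),\qquad\big\||Y|\nabla\psi_t\big\|=O(d),\qquad\big\||(x,p_j)|\psi_t\big\|=O(\kappa\sqrt d).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r=\gamma/\nu$, and let $X_t(z)$ be the position component of $\Phi_t^{-1}(z)$. Invariance of $\bar\nu$ gives
\begin{equation}\label{eq:factor}
\psi_t^2=\bar\nu\cdot r(X_t).
\end{equation}
The vector field $\xi(x)=\nabla\log r(x)=\nabla U(x)-x$ satisfies $|\xi(x)|\le5\sqrt d+|x|$. Under the density $\psi_t^2$ the point $X_t$ has law $\gamma$, so
\begin{equation}\label{eq:xi}
\E_{\psi_t^2}|\xi(X_t)|^4=O(d^2).
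\end{equation}

To undo a completed step, one negates the momentum that it left behind and runs \eqref{eq:ham} for time $1/2$. With that momentum held fixed, Lemma~\ref{lem:classical}(b) shows that the earlier position is a $(1-\frac1{16\kappa})^{1/2}$-Lipschitz function of the later one. Hence $X_{m/2}$ is $e^{-m/(32\kappa)}$-Lipschitz in $x$. Undoing the current step is $e^{1/2}$-Lipschitz, because the vector field in \eqref{eq:ham} is $1$-Lipschitz. Hence every $X_t$ is $2$-Lipschitz in the active pair.

(a) Put $f=\sqrt{r(X_{m/2})}$. By \eqref{eq:factor}, projecting onto the subspace replaces $f$ by its mean over $x\sim\nu$. By Lemma~\ref{lem:classical}(a), the squared distance is
\[
\E_{p_1,\dots,p_m\sim\gamma}\Var_{x\sim\nu}f
\le\kappa\,\E_{\bar\nu}|\nabla_xf|^2
\le\frac\kappa4\,e^{-m/(16\kappa)}\,\E_{\psi_{m/2}^2}|\xi(X_{m/2})|^2 .
\]
Now apply \eqref{eq:xi}.

(b) By \eqref{eq:factor}, $2\nabla\psi_t=(W-Y)\psi_t$ for a vector field $W$ with $|W|\le2|\xi(X_t)|$. Take expectations and $L^4$-norms under $\psi_t^2$. All moments are finite because $\Phi_t$ is Lipschitz. The Jacobian of $Y$ lies between $0$ and $I$, so integration by parts gives
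\[
\E|Y|^4=\E\big[\operatorname{div}(|Y|^2Y)+|Y|^2\langle Y,W\rangle\big]
\le(2d+2)\|Y\|_{L^4}^2+\|Y\|_{L^4}^3\|W\|_{L^4}.
\]
By \eqref{eq:xi} we have $\|W\|_{L^4}=O(\sqrt d)$, and therefore $\|Y\|_{L^4}=O(\sqrt d)$. The first two bounds follow. The third follows from $|x|\le\kappa|\nabla U(x)-\nabla U(0)|$.
\end{proof}

\subsection{Discretization}

We split the flow of the active pair $(x,p)$ into a kick and a drift,
\[
(\mathsf K_h\psi)(x,p)=\psi(x,p+h\nabla U(x)),\qquad(\mathsf D_h\psi)(x,p)=\psi(x-hp,p).
\]

\begin{lemma}[Splitting error]\label{lem:split}
If the same pair is active throughout $[t,t+h]$, then $\|\mathsf D_h\mathsf K_h\psi_t-\psi_{t+h}\|=O(h^2d)$.
\end{lemma}

\begin{proof}
Let $S_\tau(x,p)=(x',p')$, where $p'=p-\tau\nabla U(x)$ and $x'=x+\tau p'$. This map preserves volume, and the error equals $\|\psi_{t+h}\circ S_h-\psi_t\|$. The derivative of $\psi_{t+\tau}\circ S_\tau$ in $\tau$ is the inner product of $(\nabla\psi_{t+\tau})\circ S_\tau$ with
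\[
\partial_\tau S_\tau-\big(p',-\nabla U(x')\big)=\big(-\tau\nabla U(x),\ \nabla U(x')-\nabla U(x)\big).
\]
This vector has norm at most $3\tau|Y\circ S_\tau|$. By Lemma~\ref{lem:exact}(b) the derivative has norm $O(\tau d)$, and we integrate over $0\le\tau\le h$.
\end{proof}

On a grid we apply kicks and drifts as phases in the Fourier basis. Let $k\in(-\pi/\delta,\pi/\delta)^d$ be the discrete Fourier variable of $p$, so that $e^{\ii\langle v,k\rangle}$ is the cyclic shift $\psi(p)\mapsto\psi(p+v)$ for $v\in\delta\mathbb Z^d$. The set of frequencies is symmetric under $k\mapsto-k$. The following routine estimate is proved in Appendix~\ref{app}.

\begin{lemma}[Shears on a grid]\label{lem:grid}
Let $L\ge1$, $\delta\le1/\sqrt d$ and $R\ge L/\delta$. Let $\psi$ be a unit vector with $\|\nabla_{x,p}\psi\|\le L$ and $\||(x,p)|\psi\|\le L$. Let $v$ be $1$-Lipschitz with $|v(0)|\le L$, and put $(T\psi)(x,p)=\psi(x,p+v(x))$. Then
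\[
\big\||k|\Pi\psi\big\|\le2\|\nabla_p\psi\|+O(\sqrt d)
\qquad\text{and}\qquad
\big\|e^{\ii\langle v(x),k\rangle}\Pi\psi-\Pi T\psi\big\|=O(dL\delta).
\]
\end{lemma}

\subsection{Quantum implementation}

\begin{proof}[Proof of Theorem~\ref{thm:hmc}]
Let $\eta$ be a sufficiently small constant divided by $s$. Choose $m=O(\kappa\log(2\kappa ds))$ so that the distance in Lemma~\ref{lem:exact}(a) is at most $\eta$. Choose $h=\Theta(\eta/(md))$ with $1/(2h)$ an integer, and put $N=m/(2h)$. By Lemma~\ref{lem:exact}(b), there is an $L=O(\kappa\sqrt d)$ for which Lemma~\ref{lem:grid} applies to each kick of $\psi_t$. With $x$ and $p$ exchanged, it also applies to each drift of $\mathsf K_h\psi_t$. Take $\delta=\eta/(NdL)$ and $R=\Theta(L/\delta)$.

We keep the active momentum register in a fixed place and in the Fourier basis. One step on the grid then has the form $V_te^{\ii\theta}$, where $\theta$ is the row sum with terms
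\[
w_i(x,k)=h\langle\nabla u_i(x),k\rangle .
\]
The known unitary $V_t$ consists of the kick by $U_0$, the drift, Fourier transforms, and a swap of momentum registers when one is due. By (N1) and (N2), $|\theta|\le\poly(d,s,\kappa)$ on the grid.

Consider the vectors $\varphi_t=\Pi\psi_{th}$ for $t=0,\dots,N$. By Lemmas~\ref{lem:split} and~\ref{lem:grid},
\[
\sum_t\|V_te^{\ii\theta}\varphi_{t-1}-\varphi_t\|=O\big(N(h^2d+dL\delta)\big)=O(\eta).
\]
By (N3), Lemma~\ref{lem:grid} and Lemma~\ref{lem:exact}(b),
\[
\sum_i\|w_i\varphi_t\|^2=O\big(h^2\||k|\varphi_t\|^2\big)=O(h^2d).
\]

Now run $s$ copies side by side. The total residual of the vectors $\varphi_t^{\otimes s}$ is $O(s\eta)$. The $i$-th term of the joint phase is the sum of the $s$ copies of $w_i$, and it still takes one row query. Since $\varphi_t$ is real in the position basis, the modulus of its Fourier transform is even in $k$. Since $w_i$ is odd in $k$, we get $\langle\varphi_t,w_i\varphi_t\rangle=0$. So the cross terms between different copies vanish, and Theorem~\ref{thm:phases} applies with $B=O(h\sqrt{ds})$. The number of queries is $O(NB\sqrt n)=O(m\sqrt{nds})$. The time bound follows from the same theorem.

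By \eqref{eq:proj}, $\varphi_0$ has norm $1-O(\eta)$. It is a product of known one-dimensional states with polynomially many amplitudes, so we can prepare its normalization. Since $\E_\nu|\nabla U|^2=\E_\nu\Tr\nabla^2U\le d$, inequality \eqref{eq:proj} also gives $\|\Pi\ket\nu-\ket\nu\|=O(\eta)$. As $\Pi$ is a tensor product over the registers, $\varphi_N$ is within $O(\eta)$ of $\ket\nu\otimes L^2$. The output is therefore within $1/10+O(s\eta)\le1/2$ of the subspace in which the position registers hold $\ket\nu^{\otimes s}$. Discarding the other registers gives $\varrho$.
\end{proof}

\section{High-precision sampling}\label{sec:filter}

\subsection{Projecting onto the target}

\begin{lemma}[Projection]\label{lem:filter}
Let $U$ be in $\kappa$-normal form. On states of the grid in Theorem~\ref{thm:hmc}, we can measure the projector onto $\ket\nu^{\otimes s}$ to error $\eps$, with the output on a finer grid, using $\tO(\sqrt{\kappa nds})$ row queries. For $s=1$ and the potential of Lemma~\ref{lem:normal}, the time is $\tO(d\sqrt{\kappa nd}+\poly(d,\kappa))$.
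\end{lemma}

\begin{proof}
Put $D=ds$. For $x=(x_1,\dots,x_s)\in\R^D$ write $U(x)=\sum_lU(x_l)$ and $u_i(x)=\sum_lu_i(x_l)$, and write $\nu$ for $\nu^{\otimes s}$. Let $\gamma_D$ be the density of $N(0,I/D)$, and put $\Delta(x,g)=U(x+g)-U(x)$. Let $\eta$ be a small constant times $\eps/\sqrt{\kappa D}$.

\emph{An operator whose kernel is the target.} Let $\beta(t)=\min\{1,e^{-t/2}\}$. For a standard Gaussian $Z$, define
\[
\alpha(t)=\E\,\beta(t+\tfrac14+Z)=e^{-t/4-1/32}\,\E\,e^{-|t+Z|/4}.
\]
The second expression follows by completing the square, and it shows that $\alpha(t)=e^{-t/2}\alpha(-t)$. The first shows that $\alpha$ is Lipschitz and that $0.4\,\beta\le\alpha\le1$. Define
\[
(G\psi)(x,g)=\sqrt{\gamma_D(g)}\,\big[\alpha(\Delta)\psi(x)-\alpha(-\Delta)\psi(x+g)\big].
\]
For $\psi=f\sqrt\nu$, the bracket equals $\alpha(\Delta)\sqrt{\nu(x)}\,(f(x)-f(x+g))$. Hence $G\ket\nu=0$. Also $\|G\|\le2$, and Lemma~\ref{lem:classical}(c) gives
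\begin{equation}\label{eq:gap}
\|G\psi\|\ge\sigma\|\psi\|\quad\text{for }\psi\perp\ket\nu,\qquad\sigma=\Omega(1/\sqrt{\kappa D}).
\end{equation}

\emph{The terms of $\Delta$ are small.} Fix $x$ and draw $g\sim\gamma_D$. The vectors
\[
Y_l=\big(u_i(x_l+g_l)-u_i(x_l)\big)_{i\le n},\qquad l=1,\dots,s,
\]
are independent. By the first part of (N3), $|Y_l|=O(|g_l|)$, so $\|Y_l\|_{L^q}=O(\sqrt{q/s})$ for $q\ge2$. By the heat equation and the second part of (N3), $|\E Y_l|\le d/(2D)=1/(2s)$. Symmetrization and the Khintchine--Kahane inequality give
\[
\Big\|\sum_l(Y_l-\E Y_l)\Big\|_{L^q}\le O(\sqrt q)\Big(\sum_l\|Y_l\|_{L^q}^2\Big)^{1/2}=O(q).
\]
Call $(x,g)$ \emph{good} if $|g|$ and $|\sum_lY_l|$ are at most $B$. For every $x$, the pair is good except with probability $O(e^{-\Omega(B)})$. Also, $(x,g)$ is good if and only if $(x+g,-g)$ is. Hence changing the two multipliers $\alpha(\pm\Delta)$ by at most $a$ on the bad pairs changes $G$ by $O(ae^{-\Omega(B)})$ in operator norm. Below we have $a=\tO(1)$, so some $B=\tO(1)$ makes this at most $\eta$.

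\emph{Block-encoding.} Refine and enlarge the grid so that its span $\mathcal V$ contains a vector within $\eta$ of $\ket\nu$. Since $\nu$ has Gaussian tails, a half-width of $\tO(\poly(D,\kappa))$ and a spacing $\delta_1=1/\poly(D,\kappa,1/\eta)$ suffice. On good pairs with $x$ or $x+g$ in this box, $|\Delta|\le P$ for some $P=\tO(\poly(D,\kappa))$. We may assume $P\ge10\log(1/\eta)$.

Replace $\beta$ by the periodic extension of its restriction to $[-2P,2P)$. This changes $\alpha$ by at most $\eta$ on $[-P,P]$. The periodic function has variation at most $2$ per period, so its $j$-th Fourier coefficient is $O(1/(1+|j|))$. Averaging over $Z$ damps this coefficient by $e^{-\tau_j^2/2}$, where $\tau_j=\pi j/(2P)$. Thus on $[-P,P]$, up to error $O(\eta)$,
\[
\alpha(t)=\sum_{|\tau_j|\le O(\sqrt{\log(1/\eta)})}c_je^{\ii\tau_jt},\qquad\sum_j|c_j|=O(\log P).
\]
On good pairs, Lemma~\ref{lem:phase} implements $e^{\pm\ii\tau_j\Delta}$, controlled by $j$, with $\tO(\sqrt n)$ evaluations. A linear combination of these unitaries block-encodes $\alpha(\pm\Delta)$ with normalization $\tO(1)$.

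The other parts of $G$ are the preparation of a Gaussian state and the shift of $x$ by $g$. We carry out everything on a finer grid of spacing $\delta_2$, wide enough to hold the shifts. Rounding $x$ and $g$ changes the multipliers by $\tO(\poly(D,\kappa))\delta_2$. It changes the translate of a unit vector of $\mathcal V$ by at most $2D\sqrt{\delta_2/\delta_1}$. So an inverse polynomial $\delta_2$ suffices. We obtain a block-encoding, with normalization $\tO(1)$, of an operator $\wt G$ on $\mathcal V$ with $\|\wt G-G|_{\mathcal V}\|=O(\eta)$.

\emph{The measurement.} The smallest singular value of $\wt G$ is $O(\eta)$. By \eqref{eq:gap}, its right singular vector is within $O(\eta/\sigma)$ of $\ket\nu$ up to a phase. By \eqref{eq:gap} and the min-max principle, all other singular values are at least $\sigma-O(\eta)$. Lemma~\ref{lem:qsvt}(c) now gives the measurement with $\tO(\sqrt{\kappa D})$ uses of the block-encoding. Each use takes $\tO(\sqrt n)$ evaluations and $\tO(\sqrt n+\poly(D,\kappa))$ other operations.
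\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:normal}. Prepare the state of Theorem~\ref{thm:hmc} and perform the measurement of Lemma~\ref{lem:filter} with error $\eps/100$. It succeeds with probability at least $1/2$, and then leaves a state within trace distance $\eps/4$ of $\ket\nu^{\otimes s}$. Repeat until it succeeds, at most $O(\log(1/\eps))$ times.
\end{proof}

\subsection{Logistic regression}

\begin{corollary}\label{cor:logistic}
Let the rows be independent, with $a_i\sim N(0,\Sigma)$ for any $\Sigma\succ0$. Let $b_i\in\{\pm1\}$ follow the logistic model with a parameter $x_\star$ satisfying $\|x_\star\|_\Sigma=O(1)$. Suppose $n\ge C'(d+\log(s/\eps))$ for a large enough constant $C'$. With probability $1-e^{-\Omega(n)}$ over the data, $\tO(\sqrt{nds})$ row queries suffice to draw $s$ samples from the posterior under a flat prior to error $\eps$.
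\end{corollary}

\begin{proof}
Take $x_0=0$, so $F(x_0)=n\log2$. By linear invariance we may assume $\Sigma=I$. With the stated probability, $A^TA\preceq2nI$, and the Vapnik--Chervonenkis theorem applies with small constant error to the two families of events below, which have VC dimension $O(d)$.

For each unit vector $v$, the event $b_ia_i^Tv\le-1$ has probability $\Omega(1)$. Hence $F(x)=\Omega(n|x|)$, and $\{F\le n\}$ lies in a ball of constant radius $\rho_0$. For $x$ in this ball and each unit $v$, the event that $|a_i^Tx|\le2\rho_0$ and $|a_i^Tv|\ge1$ has probability at least $1/4$. Hence $\nabla^2F\succeq H/\kappa$ on the ball for a constant $\kappa$. For large $C'$, the sublevel set in \eqref{eq:hyp} is contained in $\{F\le n\}$.
\end{proof}

\subsection{Nonconvex losses}

\begin{corollary}\label{cor:lsi}
Let $F$ as in \eqref{eq:F} be possibly nonconvex. Suppose that for a given $\kappa\ge1$ the density $\mu$ satisfies the log-Sobolev inequality $\mathrm{KL}(f\|\mu)\le\frac\kappa2\E_f\|\nabla\log(f/\mu)\|_{H^{-1}}^2$ for all smooth densities $f$. Then $\tO(\kappa\sqrt{nd})$ row queries suffice to draw one sample from $\mu$ to total variation distance $\eps$.
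\end{corollary}

\begin{proof}
Let $\bar F(y)=F(x_0+My)$, with $M$ as in Lemma~\ref{lem:normal}. In these coordinates the inequality holds in the Euclidean norm with $4\kappa$ in place of $\kappa$. The proximal sampler of Lee, Shen and Tian~\cite{LST} alternately draws $y'\sim N(y,I)$ and a new $y$ with density proportional to $\exp(-\bar F(y)-|y-y'|^2/2)$. By~\cite[Theorem 3]{CCSW}, each iteration divides the KL divergence by $(1+1/(4\kappa))^2$. Start from $N(0,I)$. Its divergence is $O(\kappa(d+\Gamma))$, by the log-Sobolev inequality and $|\nabla\bar F(0)|^2\le\Gamma$. So $\tO(\kappa)$ iterations suffice.

Each inner density has the form \eqref{eq:F}, with $\Lambda$ replaced by $\Lambda+2\wt H$. Its Hessian is everywhere at least $2\wt H-H\succeq(H+2\wt H)/3$. Theorem~\ref{thm:main} therefore applies with parameter $3$. We start it at $y'$, where the optimality gap is at most $|\nabla\bar F(y')|^2$. Along the exact chain this quantity has mean $\poly(d,\kappa,\Gamma)$, by Talagrand's transport inequality and $\E_\mu|\nabla\bar F|^2\le d$. By Markov's inequality, all gaps are at most $\poly(d,\kappa,\Gamma,1/\eps)$ except with probability $\eps/4$. It remains to give each inner call error $\eps/4$ divided by the number of iterations.
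\end{proof}

\section{Lower bounds}

Both bounds come from approximate counting, as do the lower bounds for mean estimation in~\cite{CHJ}. Let $\ell=\lfloor n/d\rfloor$. Consider $d$ blocks of $\ell$ hidden signs, and let $S_j$ be the sum of block $j$. Unused rows are set to zero.

\begin{lemma}\label{lem:direct}
Let $1\le\tau\le\ell$, and suppose that $|S_j|\ge\tau$ is promised for all $j$. Finding the signs of at least $99\%$ of the $S_j$ with probability $2/3$ requires $\Omega(d\ell/\tau)$ quantum queries and $\Omega(d\min\{\ell,\ell^2/\tau^2\})$ classical queries.
\end{lemma}

\begin{proof}
One block requires $\Omega(\ell/\tau)$ quantum queries~\cite{NW} and $\Omega(\min\{\ell,\ell^2/\tau^2\})$ classical queries. This settles the case $d<100$. Otherwise, guess the set of errors among the at most $1.058^d$ possibilities. All signs are then correct with probability at least $\frac23\cdot1.058^{-d}\ge0.9^d$. By the strong direct product theorems for quantum~\cite{LR} and classical~\cite{Dru} queries, success probability $0.9^d$ on $d$ instances requires $\Omega(d)$ times the bounded-error complexity of one instance.
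\end{proof}

\subsection{Sampling lower bound}

\begin{theorem}\label{thm:lb}
For $n\ge10^4d$ there is a family of logistic regression posteriors, with $\nabla^2F\succeq H/2$ everywhere, for which drawing $s$ independent samples to total variation distance $1/4$ requires $\Omega(\min\{n,\sqrt{nds}\})$ quantum row queries and $\Omega(n)$ classical row queries.
\end{theorem}

\begin{proof}
In block $j$ let $a_i=e_j$, with the hidden signs as labels. Take $c=0$ and $\Lambda=\ell I$, so that $H=2\ell I$. The coordinates are independent under $\mu$. Up to a constant, coordinate $j$ has potential
\[
\ell t^2/2+\ell\log\cosh(t/2)-S_jt/2 .
\]
Its second derivative lies in $[\ell,5\ell/4]$. By the Cram\'er--Rao and Poincar\'e inequalities, the variance lies in $[4/(5\ell),1/\ell]$. The mean vanishes at $S_j=0$, and its derivative in $S_j$ is half the variance. So the mean has the sign of $S_j$ and absolute value at least $2\tau/(5\ell)$.

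Take $\tau=\max\{1,100\sqrt{\ell/s}\}\le\ell$. By Chebyshev's inequality, the average of $s$ exact samples has the wrong sign in coordinate $j$ with probability at most $25\ell/(4s\tau^2)\le1/1600$. So more than $1\%$ of the signs are wrong with probability at most $1/16$. With approximate samples this probability is at most $1/16+1/4<1/3$, and Lemma~\ref{lem:direct} applies.
\end{proof}

\subsection{Gradient estimation lower bound}

We state this bound for the logarithmic barrier, for which the question was raised in~\cite{AG}.

\begin{theorem}\label{thm:lbgrad}
Let $n\ge10^4d$ and $0<\zeta\le\sqrt d$. Let $g$ and $H$ be the gradient and Hessian, at a given interior point, of the logarithmic barrier of $n$ linear constraints in $\R^d$. Finding $\tilde g$ with $\|\tilde g-g\|_{H^{-1}}\le\zeta$, with probability $2/3$, requires $\Omega(\min\{n,\sqrt n\,d/\zeta\})$ quantum row queries in the worst case.
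\end{theorem}

\begin{proof}
For each hidden sign $b$ in block $j$, include the constraint $bx_j\ge-1$. At $x=0$ we have $g=-(S_1,\dots,S_d)$ and $H=\ell I$. Take $\tau=\max\{1,10\zeta\sqrt{\ell/d}\}\le\ell$. Since $|\tilde g-g|^2\le\zeta^2\ell$, at most $\zeta^2\ell/\tau^2\le d/100$ coordinates of $\tilde g$ have the wrong sign. Lemma~\ref{lem:direct} gives the bound.
\end{proof}

\appendix
\section{Omitted proof about shears on a grid}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
The factor of $\Pi$ acting on registers other than $x$ and $p$ commutes with all operators involved and has norm $1$, so we ignore it.

Let $T'$ translate $p$ by a vector $v'(x)\in\delta\mathbb Z^d$ that depends only on the cube containing $x$ and satisfies $|v'(x)|\le|x|+3L$. Then $T'$ commutes with averaging over cubes. It agrees with the cyclic shift $e^{\ii\langle v'(x),k\rangle}$ on all points that lie in the box both before and after the translation. Writing $\mathbf 1_{\rm out}$ for the indicator of the complement of the box, Markov's inequality gives
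\begin{equation}\label{eq:cyc}
\big\|e^{\ii\langle v'(x),k\rangle}\Pi\psi-\Pi T'\psi\big\|
\le\|\mathbf 1_{\rm out}\psi\|+\|\mathbf 1_{\rm out}T'\psi\|=O(L/R)=O(\delta).
\end{equation}

For the first bound take $v'=\delta e_j$. We have $|k_j|\le\frac2\delta|e^{\ii\delta k_j}-1|$ and $\|T'\psi-\psi\|\le\delta\|\partial_{p_j}\psi\|$. So \eqref{eq:cyc} gives $\|k_j\Pi\psi\|\le2\|\partial_{p_j}\psi\|+O(1)$. Taking the $\ell_2$-norm over $j$ proves the bound.

For the second bound, let $v'(x)$ be the value of $v$ at the center of the cube containing $x$, rounded to $\delta\mathbb Z^d$. Then $|v-v'|\le\delta\sqrt d$ everywhere. Therefore $\|T\psi-T'\psi\|\le\delta\sqrt d\,L$, and
\[
\big\|(e^{\ii\langle v(x),k\rangle}-e^{\ii\langle v'(x),k\rangle})\Pi\psi\big\|
\le\delta\sqrt d\,\big\||k|\Pi\psi\big\|=O(dL\delta).
\]
Combining these two estimates with \eqref{eq:cyc} completes the proof.
\end{proof}

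\end{document}
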